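# Enumerating the Basic Feasible Solutions of a Bounded Non-degenerate System in Expected Linear Time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $Ax=b$, $x\ge 0$ be a bounded, non-degenerate system with $m$ independent equations, $n=m+d$ variables and $v$ basic feasible solutions, given by one feasible dictionary. The reverse search algorithm of Avis and Fukuda lists these solutions in $O(ndv)$ time. It pivots to every vertex and examines every edge. We ask whether this much work is necessary. With arithmetic at unit cost, we obtain the following results.

(a) The solutions can be listed in $O(mv)$ expected time and space, using at most $3v/(d+1)$ pivots. An explicit list contains $mv$ non-zero numbers, so the time is optimal.

(b) They can be listed in $O(m\min(m,d)\,v)$ expected time using $O(md)$ space, which is the size of the input.

(c) If the system is bounded but degenerate, with $g$ feasible bases, its vertices can be listed without repetition in $O(mg)$ expected time.

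In particular, given one vertex of a polytope in $R^d$ defined by a non-degenerate system of $n$ inequalities, all $v$ vertices can be found in $O(nd^2+nv)$ expected time. The same bound holds for the $v$ facets of the convex hull of $n$ points spanning $R^d$, when no facet contains more than $d$ of the points.

## 1. Introduction

A pivoting algorithm represents a vertex of a polytope by a dictionary, a table with $m$ rows and $d+1$ columns. Only one column, the vertex itself, is wanted as output. The other $d$ columns describe the edges at the vertex and serve to continue the search. The reverse search algorithm of Avis and Fukuda [3] computes and tests all of them at every vertex. Must an enumeration pay for a whole dictionary each time it prints a column? We show that it need not. For bounded non-degenerate systems, the expected cost of finding the vertices is within a constant factor of the cost of printing them. We begin with an informal description.

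The first difficulty is that there are $dv/2$ edges, and when $d$ is much larger than $m$ we cannot afford even to look at them. Choose a variable $x_j$ at random, and call the set of vertices with $x_j>0$ the *core*. On average the core contains a fraction $m/n$ of the vertices. It is connected, and each remaining vertex has exactly one neighbour in it. So it is enough to search the core and print the other vertices in passing. This can be done by reverse search, with no storage beyond the input.

The second difficulty is the ratio test, which costs $O(m)$ for each edge examined. Here we give up the economy of space and keep a table of the edges at the core vertices found so far. Without any computation in a dictionary, the table tells us which edges lead to new vertices. One ratio test per vertex is then enough.

The third difficulty is to obtain the column needed for that test. A pivot costs $O(md)$ and would cancel the whole gain. We compute dictionaries only at certain vertices, called *centres*. A column at a vertex within two edges of a centre can be recovered in $O(m)$ time. A vertex becomes a centre only if no centre is that close, so distinct centres have disjoint neighbourhoods. Every vertex has $d$ neighbours, so there are at most $v/(d+1)$ centres, and their total cost is $O(mv)$.

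We now compare these results with earlier work, for a non-degenerate system of $n$ inequalities in $R^d$. Dyer's algorithm [10] stores the vertices and takes $O(nd^2v)$ time. Reverse search [3] takes $O(ndv)$ time and stores none of them. Its later implementations [2], [4] add lexicographic pivoting, caching and parallelism, but still compute a dictionary for each basis visited. Seidel's shelling algorithm [14] takes $O(d^3v\log n)$ time after solving $n$ linear programs. We know of no better published bounds for general non-degenerate inputs in variable dimension. Recent papers treat the enumeration of 0/1-polytopes with a constant number of linear programs per vertex [12], and the certification of a list that has already been computed [1].

Our cost of $O(n)$ per vertex improves on reverse search by a factor of $d$, and on shelling whenever $n=o(d^3\log n)$. For larger $n$, if only the $d$ coordinates of each vertex are wanted, shelling can be faster. So can the methods for fixed dimension, such as Chan's [7]. If the whole basic solution is wanted, our bound is optimal for all $m$ and $d$.

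Several ingredients are borrowed. The table of edges is the dual of the list of ridges in the gift-wrapping method of Chand and Kapur [8] and Swart [15], where each wrapping step still costs at least order $nd$. Avis and Fukuda observe that single rows and columns of an adjacent dictionary are cheap to compute. Working from a fixed nearby basis is familiar in linear programming [5]. Counting disjoint neighbourhoods is the standard way to bound the diameter of a graph in terms of its minimum degree [11]. What appears to be new is the restriction to a random core, and the use of this counting argument to share one dictionary among many vertices.

Section 2 fixes the notation. Section 3 gives the algorithms and proves them correct, and Section 4 bounds their running times. An example is worked in Section 5.

## 2. Dictionaries

Let $A$ be an $m\times n$ matrix of rank $m\ge1$, with columns indexed by $E=\{1,\dots,n\}$, and let $d=n-m\ge1$. Set

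$$P=\{x\in R^n : Ax=b,\ x\ge0\}. \tag{2.1}$$

A *basis* is a set $B$ of $m$ indices whose columns form a nonsingular matrix $A_B$. We write $N=E-B$. Solving for the variables in $B$ gives the *dictionary*

$$x_i=\beta_i+\sum_{k\in N}\bar a_{ik}x_k,\qquad i\in B. \tag{2.2}$$

We call $(\bar a_{ik}:i\in B)$ *column $k$ of $B$*. The *basic solution* is $x_B=\beta$, $x_N=0$, and is printed as $m$ pairs $(i,\beta_i)$. The basis is *feasible* if $\beta\ge0$. The system is *non-degenerate* if $\beta>0$ for every feasible basis. In that case the feasible bases correspond one to one to the vertices of $P$; see [9].

The input is one feasible dictionary. Unless otherwise stated, $P$ is bounded and the system is non-degenerate. A dictionary is stored together with an array giving the row or column of each index. This takes $O(md)$ space.

If $\bar a_{rs}\ne0$, the *pivot* $(r,s)$ computes the dictionary of $B-r+s$ in $O(md)$ time by the formulas

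$$a'_{sr}=\frac1{\bar a_{rs}},\quad a'_{ir}=\frac{\bar a_{is}}{\bar a_{rs}},\quad a'_{sk}=-\frac{\bar a_{rk}}{\bar a_{rs}},\quad a'_{ik}=\bar a_{ik}-\frac{\bar a_{is}\bar a_{rk}}{\bar a_{rs}}, \tag{2.3}$$

for $i\in B-r$ and $k\in N-s$. The constants transform like a column $k$. When we count pivots, we count these updates of a whole dictionary.

**Proposition 2.1.** Let $B$ be a feasible basis and let $s\in N$. The set $B+s$ contains exactly one feasible basis other than $B$. Given the basic solution and column $s$ of $B$, this basis and its basic solution can be found in $O(m)$ time.

**Proof:** The points of $P$ that vanish outside $B+s$ are obtained from (2.2) by letting $x_s$ range from $0$ to

$$\lambda=\min\{-\beta_i/\bar a_{is} : i\in B,\ \bar a_{is}<0\}.$$

Here $\lambda$ is finite since $P$ is bounded, and positive since $\beta>0$. Interior points of this segment have $m+1$ positive coordinates and so are not basic solutions. If $r$ attains the minimum, the far endpoint is the basic solution of $B-r+s$. By non-degeneracy each endpoint determines its basis. □

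This computation is the *ratio test*. We denote the new basis by $B[s]$ and call it a *neighbour* of $B$. The set $B+s$ is the *label* of the edge joining them. If $B[s]=B-r+s$ then $B[s][r]=B$, so the edge has the same label at both ends. Every feasible basis has exactly $d$ neighbours, and hence $v\ge d+1$.

### 2.1. Polytopes and convex hulls

Suppose a polytope is given by $n$ inequalities $a_iy\le c_i$ in $R^d$, that exactly $d$ of them are tight at each vertex, and that one vertex is known. Introduce the slack variables $x_i=c_i-a_iy$. In $O(nd^2)$ time, Gaussian elimination expresses $y$ and the other $m=n-d$ slacks in terms of the $d$ slacks that vanish at the known vertex. This gives a feasible dictionary of a bounded non-degenerate system, with $d$ additional rows for $y$. The additional rows are updated with the others but take no part in ratio tests.

Suppose next that $q_1,\dots,q_n$ affinely span $R^d$, and that no facet of their convex hull contains more than $d$ of them. Move the centroid to the origin. The facets then correspond to the vertices of the polytope $\{y: q_iy\le1,\ i=1,\dots,n\}$, which is of the kind just considered. To find a first vertex, start at the origin, and repeatedly move within the bounding hyperplanes reached so far until another is reached. This takes $d$ elimination steps of cost $O(nd)$ each.

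## 3. Enumeration of Basic Solutions

Fix an index $j\in E$. A feasible basis is a *core* basis if it contains $j$, and an *outer* basis otherwise. Let $u_j$ be the number of core bases.

**Proposition 3.1.** (a) Every outer basis has exactly one neighbour in the core.
(b) If $j$ is chosen uniformly from $E$, the expected value of $u_j$ is $mv/n$.

**Proof:** If $j\notin D$, then $D[s]$ contains $j$ if and only if $s=j$. This proves (a). Each feasible basis contains $m$ indices, so $u_1+\dots+u_n=mv$, which proves (b). □

If the given basis is outer, one pivot takes it into the core. So we may start from a core basis $B_0$.

### 3.1. Enumeration without storage

Starting at $B_0$, replace the current basis $B$ by $B[s]$ as long as there is an $s\in N$ with $\bar a_{js}>0$. Each step increases $x_j$. After fewer than $u_j$ pivots we therefore reach a core basis $B^*$ whose solution $x^*$ maximizes $x_j$ over $P$. Renumber the variables so that $B^*=\{1,\dots,m\}$, and add to the dictionary a row for

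$$z=-x_{m+1}-\dots-x_n.$$

At a core basis $B$, call $k\in N$ *improving* if the pair $(\bar a_{jk},\bar a_{zk})$ is lexicographically positive. No index is improving at $B^*$.

**Proposition 3.2.** Every core basis $B\ne B^*$ has an improving index $k\le m$. Repeatedly replacing $B$ by $B[k]$, where $k$ is the smallest improving index, leads to $B^*$ through core bases only. In particular the core is connected.

**Proof:** Let $x$ be the basic solution of $B$. Substituting $x^*$ in the dictionary of $B$ gives

$$\bigl(x_j^*-x_j,\ z(x^*)-z(x)\bigr)=\sum_{k\in N}x_k^*\,(\bar a_{jk},\bar a_{zk}).$$

The first entry on the left is non-negative. The second is positive, since $z(x^*)=0$ and $x$ has a positive coordinate outside $B^*$. So some term on the right is lexicographically positive. Its index $k$ is improving and has $x_k^*>0$, whence $k\le m$.

The move to $B[k]$ does not decrease $x_j$, so it stays in the core. It strictly increases $(x_j,z)$ in lexicographic order, so no basis is repeated. □

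Let the *parent* of a core basis $B\neq B^*$ be $B[k]$, for its smallest improving index $k$. Let the parent of an outer basis $D$ be $D[j]$. This defines a spanning tree on the feasible bases, rooted at $B^*$, in which every outer basis is a leaf.

Procedure *search* traverses this tree by the method of [3], but never pivots to an outer basis. It starts by printing $x^*$. At a core basis $B$ it takes the indices $s\in N$ in increasing order and finds $B[s]=B-r+s$ by the ratio test. There are three cases.

(1) If $r=j$, then $B[s]$ is an outer child. Print its solution and remain at $B$.

(2) If $r>m$, then $B[s]$ is not a child, by Proposition 3.2.

(3) Otherwise, $B[s]$ is a child if and only if $r$ is its smallest improving index. This is decided by the entries of rows $j$ and $z$ in the columns of index at most $m$, which (2.3) gives in $O(m)$ time. If $B[s]$ is a child, pivot to it, print its solution and begin on its indices.

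When the indices at $B\ne B^*$ are exhausted, the procedure pivots to the parent. The index that leaves the basis in this pivot is the $s$ by which $B$ was reached, so the procedure resumes with the next index. It stops when the indices at $B^*$ are exhausted. Every basic feasible solution is printed once, and only one dictionary is held at any time.

### 3.2. Enumeration with few pivots

The second algorithm rests on the following fact.

**Proposition 3.3.** Suppose the dictionary of a basis $C$ is stored, and let $B$ be a basis with $|B-C|=t\le3$. The dictionary of $B$ can be computed by $t$ pivots. Any one column of $B$ can be computed in $O(m)$ time.

**Proof:** The sets $B-C$ and $C-B$ are found in $O(m)$ time from the array stored with $C$. Let $k\in B-C$. Column $k$ of $C$ has a non-zero entry in some row $r\in C-B$. Otherwise the $k$th column of $A$ would be a combination of the columns indexed by $B\cap C$, and $B$ would not be a basis. The pivot $(r,k)$ reduces $t$ by one, and the first claim follows. The intermediate bases need not be feasible.

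By (2.3), each new column depends only on the old column in the same position and on the pivot column. To obtain column $s$ of $B$, we therefore copy the columns of $C$ indexed by $B-C$, together with column $s$ if $s\notin C$, and apply the $t$ updates to these alone. If $s\in C$, then column $s$ appears in the place of one of the pivot columns. At most four columns are involved. □

Procedure *enumerate*, in Figure 3.1, makes a *record* of each core basis that it finds. Outer bases are printed and forgotten. A *centre* is a core basis whose dictionary is stored. Besides the basis and its basic solution, a record has two fields that point to centres. The *guide* is the centre used in finding the basis. The *owner*, which is initially undefined, is a centre equal or adjacent to the basis. The labels of all edges at recorded bases are kept in a table.

```
procedure enumerate (B0, j);
/* B0 is a feasible basis containing j, and its dictionary is stored */
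begin
    record (B0, B0);
    while the queue is not empty do
    begin
        remove a basis B from the queue;
        look up the labels B + s, for s not in B, and set
            L := the set consisting of B and its recorded neighbours;
            S := the set of s not in B such that B[s] is not recorded;
        if some member of L has an owner then C := that owner
        else begin                              /* B becomes a centre */
            C := B;
            compute the dictionary of B from that of guide(B), and store it
        end;
        for each s in S do
        begin
            compute column s of B from the dictionary of C;
            find D := B[s] and its basic solution by the ratio test;
            if j is in D then begin record (D, C); add D to L end
            else print the solution of D
        end;
        if C = B then for each D in L do owner(D) := B
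    end
end;

procedure record (D, C);
/* Print and store the solution of D, set guide(D) := C, and put D on the
   queue. For each s not in D, enter D in the table under the label D + s. */
```

Figure 3.1

By Proposition 2.1, the only bases that can be entered under the label $B+s$ are $B$ and $B[s]$. The table therefore determines $L$ and $S$ without any ratio test. We call the pass through the main loop in which $B$ is removed the *turn* of $B$.

**Proposition 3.4.** Procedure *enumerate* prints each basic feasible solution exactly once, and makes $v-1$ ratio tests. Proposition 3.3 applies to every column and dictionary that it computes.

**Proof:** The bases $B[s]$, $s\in S$, are distinct and are unrecorded when the turn of $B$ begins. So no basis is recorded twice. After the turn of $B$, all its core neighbours are recorded. Since the core is connected, each core basis is recorded once and has one turn. An outer basis is never recorded, so it is printed in the turn of each of its core neighbours. By Proposition 3.1(a) this happens once. Each ratio test prints one solution, and every solution except that of $B_0$ is printed in this way.

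The owner of a basis is equal or adjacent to it. Hence the centre $C$ used in the turn of $B$ satisfies $|B-C|\le2$. A basis $D$ recorded in this turn is adjacent to $B$, so $|D-\mathrm{guide}(D)|\le3$. □

**Proposition 3.5.** There are at most $v/(d+1)$ centres.

**Proof:** For a centre $C$, let $\Gamma(C)$ consist of $C$ and all its $d$ neighbours, core and outer. It suffices to show that these sets are disjoint. Suppose $D\in\Gamma(C)\cap\Gamma(B)$, where $B$ became a centre after $C$.

If $D$ is outer, it has the two core neighbours $B$ and $C$, contrary to Proposition 3.1(a). So $D$ is a core basis. By the end of the turn of $C$, it is recorded and has an owner. It therefore belongs to $L$ when the turn of $B$ begins. But then $B$ does not become a centre. □

### 3.3. Degenerate systems

In this subsection $P$ is bounded but the system may be degenerate. The usual lexicographic perturbation [9] removes the degeneracy, but can raise the cost of a ratio test to order $m^2$. We avoid this by putting a random term in front of it.

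Number the variables so that the given feasible basis is $I=\{1,\dots,m\}$. Choose $\rho_1,\dots,\rho_m$ independently and uniformly from $\{1,\dots,R\}$, where $R=m^2\binom nm$. Add $\varepsilon\rho_i+\varepsilon^{i+1}$ to the constant in row $i$ of the given dictionary, where $\varepsilon$ is a symbol for a sufficiently small positive number. The constants in the dictionary of a basis $B$ become

$$\beta+\varepsilon M\rho+M(\varepsilon^2,\dots,\varepsilon^{m+1})^T,\qquad M=A_B^{-1}A_I. \tag{3.1}$$

**Proposition 3.6.** (a) The perturbed system is bounded and non-degenerate, and $I$ is feasible for it. Its feasible bases are feasible for (2.1), and each vertex of $P$ is the unperturbed basic solution of at least one of them.
(b) With probability at least $1-1/m$, every ratio test in the perturbed system is decided by the coefficients of $1$ and $\varepsilon$.

**Proof:** (a) The added terms are positive, so $I$ remains feasible. The matrix $A$ is unchanged, so the system remains bounded. Since $M$ is nonsingular, each entry of (3.1) is a non-zero polynomial in $\varepsilon$, and so is non-zero for small $\varepsilon>0$. If it is positive, its constant term is non-negative. Given a vertex of $P$, choose a linear function that is maximized over $P$ only there. An optimal dictionary for this function in the perturbed system remains optimal when $\varepsilon$ is set to zero, and so yields that vertex.

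(b) Each entry of $M\rho$ is a non-zero linear form in $\rho$, and vanishes with probability at most $1/R$. There are at most $m\binom nm$ such entries over all bases. So with probability at least $1-1/m$ none of them vanishes. If two rows $r$ and $i$ tie in both coefficients in a ratio test on column $s$, then entry $i$ of $M\rho$ vanishes for the basis $B-r+s$. □

We run *enumerate* on the perturbed system, keeping only the first two coefficients of each constant. If they fail to decide a ratio test, we compute $M$ and compare the full polynomials. Column $k$ of $M$ is a unit vector if $k\in B$, and otherwise is the negative of column $k$ of $B$. By Proposition 3.3 such a test takes $O(m^2)$ time.

A vertex of $P$ is determined by its support. We keep the supports of the printed vertices in a second table, and print an unperturbed solution only when its support is new.

## 4. Complexity

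As in [3], arithmetic operations and comparisons have unit cost. So do operations on words long enough to address the memory used, and the choice of a random integer from a given range. The algorithms are always correct. Expectations are over their own random choices, for an arbitrary fixed input.

We first describe the table. For a set $X\subseteq E$ define

$$\nu(X)=\sum_{k\in X}2^k,\qquad h(X)=\bigoplus_{k\in X}h_k,$$

where $h_1,\dots,h_n$ are independent random words and $\oplus$ is bitwise addition modulo 2. We hash with chaining on the low bits of $h$, double the table when it fills, and test two sets for equality by comparing their values of $\nu$. Distinct sets agree in $t$ given bits of $h$ with probability $2^{-t}$, and the sequence of table operations does not depend on $h$. Each operation therefore takes $O(1)$ amortized expected time [6]. The values of $\nu$ and $h$ for all $d$ labels at a basis are computed in $O(n)$ time.

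The long integers $\nu(X)$ serve only to make the table exact. If they are omitted and $h$ has $w$ bits, the edge table makes an error with probability at most $(dv)^2\,2^{-w}$.

**Theorem 4.1.** Given a feasible dictionary of a bounded non-degenerate system (2.1), its $v$ basic feasible solutions can be listed without repetition in $O(mv)$ expected time and space, using at most $3v/(d+1)$ pivots.

**Proof:** Choose $j$ uniformly at random and run *enumerate*. The first centre $B_0$ needs at most one pivot, and each later centre at most three. Proposition 3.5 gives the bound on pivots, and shows that computing and storing all the dictionaries takes

$$O\Bigl(md\cdot\frac v{d+1}\Bigr)=O(mv)$$

time. By Proposition 3.4 there are $v-1$ ratio tests. Each takes $O(m)$ time, including the computation of its column and the printing or storing of its result. The remaining work consists of table operations and the handling of $L$ and $S$, and takes $O(n)$ expected time for each core basis. For fixed $j$ the expected total is thus

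$$O(mv+nu_j). \tag{4.1}$$

By Proposition 3.1(b), the expected value of $nu_j$ is $mv$. The space is bounded by the time. □

**Theorem 4.2.** Under the same assumptions, the solutions can be listed without repetition in $O(m\min(m,d)\,v)$ expected time and $O(md)$ space.

**Proof:** Choose $j$ uniformly at random and run *search*. Finding $B^*$ takes at most $u_j$ pivots. During the traversal, each core basis accounts for at most two pivots and for $d$ tests of cost $O(m)$. The total time is $O(md\,u_j)$. Its expected value is $O(m^2dv/n)$, and $md/n\le\min(m,d)$. □

For $m\le d$, this improves the $O(ndv)$ bound of [3] by a factor of order $(n/m)^2$, with no increase in space. For example, take $n$ points in $R^{m-1}$ that are in general position together with the origin. Given one simplex spanned by these points and containing the origin, all such simplices can be listed in $O(m^2)$ expected amortized time each, however large $n$ is.

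**Theorem 4.3.** Given a feasible dictionary of a bounded, possibly degenerate, system (2.1) with $g$ feasible bases, the vertices of $P$ can be listed without repetition in $O(mg)$ expected time.

**Proof:** Use the method of Section 3.3. For every $\rho$ the perturbed system has at most $g$ feasible bases. Apart from the breaking of ties, Theorem 4.1 gives expected time $O(mg)$, and the table of supports adds $O(m)$ expected time per basis. Ties occur with probability at most $1/m$, and then cost $O(m^2g)$ in all. □

The corresponding bound in [3], which needs no additional storage, is $O(mndg)$.

**Corollary 4.4.** Given one vertex of a polytope in $R^d$ defined by a non-degenerate system of $n$ inequalities, its $v$ vertices and all its edges can be listed in $O(nd^2+nv)$ expected time. The $v$ facets of the convex hull of $n$ points spanning $R^d$ can be listed in the same time, if no facet contains more than $d$ of the points.

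**Proof:** Set up the dictionary as in Section 2.1. With the additional rows, a column costs $O(n)$ and a centre costs $O(nd)$. So (4.1) becomes $O(nv)$, for any choice of $j$. The edges are obtained as pairs of bases by entering the labels at all $v$ bases in the table, in $O(nv)$ further expected time. □

## 5. Example

We apply *enumerate* to a four-dimensional Klee–Minty cube, in the form given by Kitahara and Mizuno [13]. Here $m=d=4$ and $v=16$.

$$\begin{aligned}
x_5&=1-x_1\\
x_6&=3-2x_1-x_2\\
x_7&=7-2x_1-2x_2-x_3\\
x_8&=15-2x_1-2x_2-2x_3-x_4
\end{aligned}\tag{5.1}$$

Take $j=8$, and write a basis as a string of digits. The eight turns are as follows.

| $B$ | centre used | $S$ | core bases recorded | outer basis printed |
|---|---|---|---|---|
| 5678 | 5678 | 1, 2, 3, 4 | 1678, 2578, 3568 | 4567 |
| 1678 | 5678 | 2, 3, 4 | 1278, 1368 | 1467 |
| 2578 | 5678 | 3, 4 | 2358 | 2457 |
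| 3568 | 5678 | 4 | | 3456 |
| 1278 | 5678 | 3, 4 | 1238 | 1247 |
| 1368 | 5678 | 4 | | 1346 |
| 2358 | 5678 | 4 | | 2345 |
| 1238 | 1238 | 4 | | 1234 |

In the turn of 2578, column 1 is skipped, because 1278 has already been entered under the label 12578. The basis 1278 has no owner, but its neighbour 1678 is owned by 5678, so (5.1) is still used. Its basic solution is $(x_1,x_2,x_7,x_8)=(1,1,3,11)$. Columns 1, 2 and 3 of (5.1) give its column 3 as $(0,0,-1,-2)$. The ratio test removes $x_7$ and yields $(x_1,x_2,x_3,x_8)=(1,1,3,5)$. Neither 1238 nor any of its recorded neighbours has an owner, so it becomes the second centre.

In all there are fifteen ratio tests and three pivots. A reverse search that pivots down and up each edge of a spanning tree makes thirty pivots.

## 6. Concluding Remarks

A non-degenerate system that is unbounded can be handled by adding a variable $x_{n+1}\ge 0$ and the equation $x_1+\dots+x_{n+1}=\Omega$, where $\Omega$ is a symbol for a sufficiently large number. This creates one new vertex on each unbounded edge. Theorems 4.1 and 4.2 then hold with $v$ counting both vertices and unbounded edges.

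Avis and Fukuda point out that their enumeration tree can be a path. The tree of Section 3.1 has at least $v-u_j$ leaves, so its expected number of leaves is at least $dv/n$ on every bounded non-degenerate input. Its depth may still be large.

We have not obtained linear time and small space together. When $m\ge d$, Theorem 4.2 gives no asymptotic gain over [3], and the gain in Theorem 4.1 depends on the table. It remains open whether a simple $d$-polytope with $2d$ facets can be enumerated in $o(d^2)$ time per vertex and polynomial space. We also do not know whether $O(d)$ time per vertex is possible, after polynomial preprocessing, when $n$ is much larger than $d$ and only the coordinates in $R^d$ are printed.
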